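\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\crms}[1]{\lVert #1\rVert_{L^2|w_t}}

\title{Bilevel Optimization without Warm-start:\\ A Short Proof of Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

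\begin{abstract}
We consider stochastic bilevel problems whose lower level is a contractive fixed-point equation. Grazzi, Pontil and Salzo proved that a double-loop method which restarts its inner solvers at every step finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ samples, and with $\tilde O(\epsilon^{-1})$ evaluations when there is no noise. We give a short, self-contained proof of both results, for the same algorithm, assumptions and step sizes, and with smaller constants. One Lagrangian identity yields both the smoothness of the objective and the effect of an inexact lower-level solution. The error of the hypergradient estimator then follows from the triangle inequality in $L^2$, without any analysis of its bias or variance.
\end{abstract}

\noindent\textbf{Keywords:} bilevel optimization; implicit differentiation; Lagrangian; stochastic fixed-point iteration; sample complexity.

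\section{Introduction}

The subject of this paper is the number of samples that a gradient method needs in order to solve the bilevel problem
\begin{equation}\label{eq:problem}
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)
\qquad\text{subject to}\qquad w(\lambda)=\Phi(w(\lambda),\lambda).
\end{equation}
Here $\Lambda\subseteq\R^m$, the map $\Phi(\cdot,\lambda)$ is a contraction of $\R^d$, and the functions $E(w,\lambda)=\EE[\hat E(w,\lambda,\xi)]$ and $\Phi(w,\lambda)=\EE[\hat\Phi(w,\lambda,\zeta)]$ are accessed by sampling $\xi$ and $\zeta$. The minimization is the \emph{upper level} (UL) and the fixed-point equation is the \emph{lower level} (LL). Hyperparameter optimization, meta-learning and equilibrium models all supply examples.

The gradient of $f$, or \emph{hypergradient}, equals $g(w(\lambda),\lambda)$, where
\begin{equation}\label{eq:g}
g(w,\lambda):=\nabla_2E(w,\lambda)+\partial_2\Phi(w,\lambda)^\top v(w,\lambda)
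\end{equation}
and $v(w,\lambda)$ solves the linear system
\begin{equation}\label{eq:LS}\tag{LS}
v=\partial_1\Phi(w,\lambda)^\top v+\nabla_1E(w,\lambda).
\end{equation}
Approximate implicit differentiation \citep{pedregosa} inserts approximate solutions of the LL and LS problems into \eqref{eq:g}.

\textit{Warm-start.} Many bilevel methods start one or both inner solvers from the solutions found at the previous UL step. \citet{gps23} showed that the optimal order of complexity can be reached without doing so. Their main theorem says that the method recalled in Section~\ref{se:method} finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ samples. Most of their proof is spent on the smoothness of $f$ and on separate bounds for the bias and for two parts of the variance of the hypergradient estimator.

\textit{Contributions.} We give a simpler proof of that theorem and of its deterministic counterpart. No result from the bilevel or stochastic approximation literature is assumed.
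\begin{itemize}
\item \emph{One identity gives all the regularity that is needed.} Lemma~\ref{lm:perturb} shows at once that $\nabla f$ is Lipschitz and that $g(w,\lambda)$ is close to $\nabla f(\lambda)$. We never estimate the variation of $w'$, of $v$, or of an inverse matrix.
\item \emph{The bias--variance analysis is removed.} We write the error of the estimator as a sum of four terms and add their $L^2$ norms (Theorem~\ref{th:mse}). Correlations between the terms play no role.
\item \emph{Nothing is lost.} Theorems~\ref{th:main} and~\ref{th:det} have the original hypotheses, and their bounds are at least four times smaller than the original ones.
\end{itemize}

\textit{Notation.} Vectors carry the Euclidean norm and matrices the spectral norm. The symbols $\nabla_i$ and $\partial_i$ stand for the gradient and the Jacobian in the $i$-th argument, and $P_\Lambda$ is the projection onto $\Lambda$. We set $\VV[X]:=\EE\norm{X-\EE X}^2$, $\rms{X}:=(\EE\norm{X}^2)^{1/2}$ and $\norm{X}_{L^2|Y}:=(\EE[\norm{X}^2\mid Y])^{1/2}$. The last two satisfy the triangle inequality.

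\textit{Organization.} Section~\ref{se:method} recalls the algorithm and Section~\ref{se:related} discusses earlier proofs. The argument occupies Sections~\ref{se:prelim}--\ref{se:bsgm}, which treat in turn the problem, the estimator and the outer loop.

\section{Bilevel Stochastic Gradient Method}\label{se:method}

The two algorithms below are those of \citet{gps23}. The variables $\zeta_i,\hat\zeta_i,\zeta'_j$ are copies of $\zeta$ and the $\xi_j$ are copies of $\xi$. They are mutually independent and are drawn afresh at each call of SID. One call therefore costs $t+k+2J$ samples.

\begin{algorithm}[H]
\caption{Stochastic Implicit Differentiation (SID)}\label{alg:sid}
\textbf{Input:} $\lambda$, integers $t,k,J$, a starting point $w_0$, step sizes $(\eta_i)_{i\ge0}$.
\begin{enumerate}[itemsep=1pt]
\item For $i=0,\dots,t-1$, let $w_{i+1}=w_i+\eta_i\big(\hat\Phi(w_i,\lambda,\zeta_i)-w_i\big)$.
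\item For $i=1,2$, let $\nabla_i\bar E=\frac1J\sum_{j=1}^J\nabla_i\hat E(w_t,\lambda,\xi_j)$.
\item Let $v_0=0$. For $i=0,\dots,k-1$, let $v_{i+1}=v_i+\eta_i\big(\partial_1\hat\Phi(w_t,\lambda,\hat\zeta_i)^\top v_i+\nabla_1\bar E-v_i\big)$.
\item Let $\partial_2\bar\Phi=\frac1J\sum_{j=1}^J\partial_2\hat\Phi(w_t,\lambda,\zeta'_j)$ and return $\hat\nabla f(\lambda)=\nabla_2\bar E+\partial_2\bar\Phi^\top v_k$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Bilevel Stochastic Gradient Method (BSGM)}\label{alg:bsgm}
\textbf{Input:} $\lambda_0\in\Lambda$, a measurable map $w_0\colon\Lambda\to\R^d$, $\alpha>0$, $(\eta_i)_{i\ge0}$, $(t_s)_{s\ge0}$, $(J_s)_{s\ge0}$.

For $s=0,\dots,S-1$:
\begin{enumerate}[itemsep=1pt]
\item Call SID at $\lambda_s$ with $t=k=t_s$, $J=J_s$ and starting point $w_0(\lambda_s)$.
\item Let $\lambda_{s+1}=P_\Lambda\big(\lambda_s-\alpha\hat\nabla f(\lambda_s)\big)$.
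\end{enumerate}
\end{algorithm}

Progress is measured by the proximal gradient mapping
\[
G_\alpha(\lambda):=\alpha^{-1}\big(\lambda-P_\Lambda(\lambda-\alpha\nabla f(\lambda))\big),
\]
which equals $\nabla f(\lambda)$ when $\Lambda=\R^m$. An iterate $\lambda_s$ is \emph{$\epsilon$-stationary} if $\EE\norm{G_\alpha(\lambda_s)}^2\le\epsilon$.

\section{Comparison with Related Work}\label{se:related}

\citet{gw} gave the first complexity bounds for double-loop bilevel methods. Without warm-start they obtain $\tilde O(\epsilon^{-3})$ in the stochastic case and, in a revised version, $\tilde O(\epsilon^{-1})$ in the deterministic case. With warm-start, the stochastic rate was improved to $\tilde O(\epsilon^{-2})$ by \citet{ji} and \citet{chen}, and to $O(\epsilon^{-2})$ by \citet{arbel}. This order is already optimal for single-level problems \citep{arjevani}. Warm-start analyses, including recent ones such as that of \citet{zhou}, follow coupled recursions for the inner and outer errors and do not cover BSGM.

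\citet{gps21} introduced SID and its bias--variance analysis. \citet{gps23} added mini-batches and the outer loop, and \citet{gps24} extended the estimator to nonsmooth maps. The only earlier proof of the complexity theorem for BSGM that we know is the one in \citet{gps23}. Table~\ref{tab:compare} compares it with ours. Bias and variance need not be separated because the squared bias and the variance are both $O(1/t)$, and the outer loop uses only their sum.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.14\textwidth}p{0.48\textwidth}p{0.31\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{gps23}} & \textbf{This paper}\\
\midrule
Regularity & Successive Lipschitz bounds for $I-\partial_1\Phi$, $w'$ and $\nabla f$ (Lemma 3), and another for $v$ (Lemma 20) & One identity (Lemma~\ref{lm:perturb})\\[3pt]
Error of SID & Law of total variance, a bias bound and two variance bounds (Theorems 4--7), with auxiliary lemmas (Appendix C) & Triangle inequality on four terms (Theorem~\ref{th:mse})\\[3pt]
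Inner solvers & Rate imported from \citet{gps21} (Theorem 8) & Same rate, proved here (Lemma~\ref{lm:solver})\\[3pt]
Outer loop & Bound on the inexact step with a free parameter, then transfer to $G_\alpha$ (Theorem 12, Corollary 13) & Direct bound on $G_\alpha$ (Lemma~\ref{lm:descent})\\
\bottomrule
\end{tabular}
\caption{The two proofs. Numbers in the middle column refer to the arXiv version.}\label{tab:compare}
\end{table}

The tools that we combine are known. Differentiating through a constraint by means of a Lagrangian is the classical adjoint method \citep{cea,lecun}. The conclusions of Lemma~\ref{lm:perturb} are the fixed-point form of \citet[Lemma~2.2]{gw}, who prove them by perturbing an inverse Hessian. We instead freeze the multiplier at the perturbed point. Splitting a hypergradient error by the triangle inequality is usual in deterministic analyses \citep{pedregosa,er}. The a priori bound of \citet{er}, which does not assume a Lipschitz UL objective, is quadratic in the LL error. Here the bound has to be affine in that error, since only its second moment is controlled.

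Lemma~\ref{lm:solver} is part of Theorem~4.2 of \citet{gps21}, which builds on \citet{bottou}, and we apply it to the linear system essentially as \citet{gps23} do. We claim no novelty for this step. Lemma~\ref{lm:descent} takes an inequality that \citet[proof of Theorem~2.1(a)]{gw} use for strongly convex objectives and evaluates it at the exact projected gradient step. For its unconstrained form see \citet[Lemma~2]{page}.

\section{Assumptions and Preliminary Results}\label{se:prelim}

The following hypotheses are those of \citet{gps23} and remain in force throughout. Each condition holds for all $w\in\R^d$, $\lambda\in\Lambda$ and $i\in\{1,2\}$.

\begin{assumption}\label{ass:A}
$\Lambda$ is closed and convex, $E$ and $\Phi$ are differentiable on a neighbourhood of $\R^d\times\Lambda$, and
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item $\norm{\partial_1\Phi(w,\lambda)}\le q<1$;
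\item $\norm{\partial_i\Phi(w,\lambda)-\partial_i\Phi(w(\lambda),\lambda)}\le\nu_i\norm{w-w(\lambda)}$;
\item $\norm{\nabla_iE(w,\lambda)-\nabla_iE(w(\lambda),\lambda)}\le\mu_i\norm{w-w(\lambda)}$;
\item $E(\cdot,\lambda)$ is $L_E$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:B}
For each $w^*$ in the range of $w(\cdot)$,
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item $\nabla_iE(w^*,\cdot)$ is $\bar\mu_i$-Lipschitz on $\Lambda$;
\item $\partial_i\Phi(w^*,\cdot)$ is $\bar\nu_i$-Lipschitz on $\Lambda$.
\end{enumerate}
Moreover, {\rm(iii)} $\norm{w_0(\lambda)-w(\lambda)}\le B$, and {\rm(iv)} $\norm{\partial_2\Phi(w(\lambda),\lambda)}\le L_\Phi$.
\end{assumption}

\begin{assumption}\label{ass:C}
$\hat E$ and $\hat\Phi$ are measurable, and differentiable in $(w,\lambda)$. Their values and first derivatives are unbiased estimators of those of $E$ and $\Phi$, and
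\begin{gather*}
\VV[\hat\Phi(w,\lambda,\zeta)]\le\sigma_1+\sigma_2\norm{\Phi(w,\lambda)-w}^2,\\
\VV[\partial_i\hat\Phi(w,\lambda,\zeta)]\le\sigma_i',\qquad
\VV[\nabla_i\hat E(w,\lambda,\xi)]\le\sigma_{i,E}.
\end{gather*}
\end{assumption}

Put $\kappa:=(1-q)^{-1}$, $R:=\kappa L_E$, $L_w:=\kappa L_\Phi$, and
\[
c_1:=\mu_2+R\nu_2+L_w(\mu_1+R\nu_1),\qquad
\bar c_1:=\bar\mu_2+R\bar\nu_2+L_w(\bar\mu_1+R\bar\nu_1),\qquad
L_f:=c_1L_w+\bar c_1.
\]
Once expanded, $c_1$ and $L_f$ are exactly the constants with these names in \citet{gps23}.

If $T$ is a $q$-contraction with fixed point $x^*$, then $\norm{x-x^*}\le\norm{x-T(x)}+q\norm{x-x^*}$, so
\begin{equation}\label{eq:residual}
\norm{x-x^*}\le\kappa\norm{T(x)-x}\qquad\text{for all }x.
\end{equation}
Taking $T$ linear gives $\norm{(I-\partial_1\Phi)^{-1}}\le\kappa$, and hence $\norm{v(w,\lambda)}\le R$ everywhere.

Next let $\lambda,\lambda+h\in\Lambda$, $z=(w(\lambda),\lambda)$ and $\Delta=w(\lambda+h)-w(\lambda)$. Inequality~\eqref{eq:residual} with $T=\Phi(\cdot,\lambda+h)$ and $x=w(\lambda)$ gives $\Delta=O(\norm h)$, so $\Delta=\partial_1\Phi(z)\Delta+\partial_2\Phi(z)h+o(\norm h)$. Thus $w(\cdot)$ and $f$ are differentiable relative to $\Lambda$, with derivatives
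\begin{equation}\label{eq:chain}
w'(\lambda)=(I-\partial_1\Phi(z))^{-1}\partial_2\Phi(z),\qquad
\nabla f(\lambda)=\nabla_2E(z)+w'(\lambda)^\top\nabla_1E(z).
\end{equation}
In particular $\norm{w'(\lambda)}\le L_w$, and $w(\cdot)$ is $L_w$-Lipschitz on the convex set $\Lambda$.

\begin{lemma}[\textbf{Perturbation of the hypergradient}]\label{lm:perturb}
Let $\lambda,\tilde\lambda\in\Lambda$ and $\tilde w\in\R^d$, and suppose that $\tilde\lambda=\lambda$ or $\tilde w=w(\tilde\lambda)$. Then
\[
\norm{g(\tilde w,\tilde\lambda)-\nabla f(\lambda)}\le c_1\norm{\tilde w-w(\lambda)}+\bar c_1\norm{\tilde\lambda-\lambda}.
\]
Consequently $\nabla f(\lambda)=g(w(\lambda),\lambda)$, and $\nabla f$ is $L_f$-Lipschitz on $\Lambda$.
\end{lemma}

\begin{proof}
Write $z=(w(\lambda),\lambda)$ and $\tilde z=(\tilde w,\tilde\lambda)$. Consider the Lagrangian with the constant multiplier $v(\tilde z)$,
\[
\Lag(x,y):=E(x,y)+v(\tilde z)^\top\big(\Phi(x,y)-x\big).
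\]
By \eqref{eq:chain}, $\nabla f(\lambda)=\nabla_2\Lag(z)+w'(\lambda)^\top\nabla_1\Lag(z)$, because the terms containing the multiplier cancel. By \eqref{eq:g} and \eqref{eq:LS}, $\nabla_2\Lag(\tilde z)=g(\tilde z)$ and $\nabla_1\Lag(\tilde z)=0$. Therefore
\begin{equation}\label{eq:identity}
g(\tilde z)-\nabla f(\lambda)=D_2+w'(\lambda)^\top D_1,\qquad D_i:=\nabla_i\Lag(\tilde z)-\nabla_i\Lag(z).
\end{equation}
Go from $z$ to $\tilde z$ through $(\tilde w,\lambda)$. Assumption~\ref{ass:A}(ii)--(iii) applies to the first move. The second move is either trivial or covered by Assumption~\ref{ass:B}(i)--(ii). As $\norm{v(\tilde z)}\le R$,
\[
\norm{D_i}\le(\mu_i+R\nu_i)\norm{\tilde w-w(\lambda)}+(\bar\mu_i+R\bar\nu_i)\norm{\tilde\lambda-\lambda}.
\]
Inserting this and $\norm{w'(\lambda)}\le L_w$ into \eqref{eq:identity} proves the inequality. For the consequences, take first $\tilde z=z$ and then $\tilde w=w(\tilde\lambda)$.
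\end{proof}

\section{Convergence of SID}\label{se:sid}

Fix $\lambda\in\Lambda$. We first bound the error of Algorithm~\ref{alg:sid} in terms of the errors of its two solvers, and then estimate those.

\begin{theorem}[\textbf{Error bound for SID}]\label{th:mse}
Let $\rho,\tau$ be numbers such that $\rms{w_t-w(\lambda)}\le\rho$ and, almost surely, $\crms{v_k-v(w_t,\lambda)}\le\tau$. Then
\[
\rms{\hat\nabla f(\lambda)-\nabla f(\lambda)}\le c_1\rho+(L_\Phi+\nu_2\rho)\tau+\sqrt{\sigma_{2,E}/J}+(R+\tau)\sqrt{\sigma_2'/J}.
\]
\end{theorem}

\begin{proof}
With $g$, $v$, $\nabla_2E$ and $\partial_2\Phi$ evaluated at $(w_t,\lambda)$,
\[
\hat\nabla f(\lambda)-\nabla f(\lambda)=\big(g-\nabla f(\lambda)\big)+\partial_2\Phi^\top(v_k-v)+\big(\nabla_2\bar E-\nabla_2E\big)+\big(\partial_2\bar\Phi-\partial_2\Phi\big)^\top v_k .
\]
Let $\delta=\norm{w_t-w(\lambda)}$. In the norm $\crms{\cdot}$, the four terms are at most
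\[
c_1\delta,\qquad (L_\Phi+\nu_2\delta)\tau,\qquad \sqrt{\sigma_{2,E}/J},\qquad (R+\tau)\sqrt{\sigma_2'/J}.
\]
The first bound is Lemma~\ref{lm:perturb}. The second follows from Assumptions~\ref{ass:A}(ii) and~\ref{ass:B}(iv). Given $w_t$, the third term is the mean of $J$ independent centred vectors with second moments at most $\sigma_{2,E}$. Given $(w_t,v_k)$, the fourth term is such a mean with second moments at most $\sigma_2'\norm{v_k}^2$, and $\crms{v_k}\le R+\tau$.

The sum of the four bounds has the form $a+b\delta$ with constants $a,b\ge0$. Hence the $L^2$ norm of the error is at most $\rms{a+b\delta}\le a+b\rho$.
\end{proof}

\begin{remark}
The original proof uses $\VV[\partial_2\bar\Phi]\le\sigma_2'/J$, given $w_t$. This can fail in the spectral norm: a diagonal matrix of $d$ independent uniform signs has variance $1$, while the variance of the mean of $J$ copies tends to $1$ as $d\to\infty$. The proof above averages only vectors, so the issue does not arise.
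\end{remark}

\subsection{Convergence of the Two Solvers}

In the stochastic case both solvers use the step sizes
\begin{equation}\label{eq:steps}
\eta_i=\frac{\beta}{\gamma+i},\qquad \beta>\frac1{1-q^2},\qquad \gamma\ge\beta(1+\tilde\sigma_2),\qquad \tilde\sigma_2:=\max\{\sigma_2,\,2\kappa^2\sigma_1'\}.
\end{equation}
We write $\theta:=\beta^2/(\beta(1-q^2)-1)$.

\begin{lemma}[\textbf{Stochastic fixed-point iteration}]\label{lm:solver}
Suppose that $T(x)=\EE[\hat T(x,\zeta)]$ is a $q$-contraction with fixed point $x^*$, and that $\VV[\hat T(x,\zeta)]\le a+\tilde\sigma_2\norm{T(x)-x}^2$ for all $x$. Let $x_0\in\R^d$ and $x_{i+1}=x_i+\eta_i(\hat T(x_i,\zeta_i)-x_i)$, with $\eta_i$ as in \eqref{eq:steps} and independent copies $\zeta_i$ of $\zeta$. Then, for all $i\ge0$,
\[
\EE\norm{x_i-x^*}^2\le\frac{A}{\gamma+i},\qquad A:=\max\{\gamma\norm{x_0-x^*}^2,\ \theta a\}.
\]
\end{lemma}

\begin{proof}
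Let $\eta=\eta_i$, and note that $\eta\tilde\sigma_2\le1-\eta$. Given $x_i=x$, the next iterate has mean $(1-\eta)x+\eta T(x)$ and variance $\eta^2\VV[\hat T(x,\zeta)]$. Hence
\begin{align*}
\EE\big[\norm{x_{i+1}-x^*}^2\mid x_i=x\big]
&=(1-\eta)\norm{x-x^*}^2+\eta\norm{T(x)-x^*}^2\\
&\qquad-\eta(1-\eta)\norm{T(x)-x}^2+\eta^2\VV[\hat T(x,\zeta)]\\
&\le\big(1-\eta(1-q^2)\big)\norm{x-x^*}^2+\eta^2a.
\end{align*}
Put $n=\gamma+i$ and $b=\beta(1-q^2)$, so that $b\le n$ and $\beta^2a\le(b-1)A$. The claim holds for $i=0$. If it holds for $i$, then
\[
\EE\norm{x_{i+1}-x^*}^2\le\Big(1-\frac bn\Big)\frac An+\frac{(b-1)A}{n^2}=\frac{(n-1)A}{n^2}\le\frac A{n+1}.\qedhere
\]
\end{proof}

The remaining constants are also those of \citet{gps23}. They define two constants $c_b$ and $c_v$, of which only the sum enters their theorem:
\begin{gather*}
d_w:=\max\{\gamma B^2,\ \theta\sigma_1\},\qquad
d_v:=\kappa^2(L_E^2+\sigma_{1,E})\max\{\gamma,\ 2\theta\sigma_1'\},\\
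\begin{aligned}
c_b+c_v={}&\sigma_{2,E}+6c_1^2d_w+14(L_\Phi^2+\nu_2^2d_w)d_v\\
&+8\sigma_2'(R^2+d_v)+8\kappa^2\sigma_{1,E}(L_\Phi^2+\nu_2^2d_w+\sigma_2').
\end{aligned}
\end{gather*}

\begin{corollary}\label{cor:rate}
Run SID from $w_0(\lambda)$ with the step sizes \eqref{eq:steps} and $t=k=J\ge1$. Then
\[
\EE\norm{\hat\nabla f(\lambda)-\nabla f(\lambda)}^2\le\frac{2(c_b+c_v)}{t}.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lm:solver} with $\hat T=\hat\Phi(\cdot,\lambda,\cdot)$ and $a=\sigma_1$ shows that we may take $\rho=\sqrt{d_w/t}$.

For the LS solver, condition on $w_t$ and on the $\xi_j$. Step~3 of SID is then the iteration of Lemma~\ref{lm:solver} for $\hat T(x,\zeta)=\partial_1\hat\Phi(w_t,\lambda,\zeta)^\top x+\nabla_1\bar E$. The fixed point is $u=(I-\partial_1\Phi(w_t,\lambda)^\top)^{-1}\nabla_1\bar E$, and by \eqref{eq:residual}
\[
\VV[\hat T(x,\zeta)]\le\sigma_1'\norm x^2\le2\sigma_1'\norm u^2+2\kappa^2\sigma_1'\norm{T(x)-x}^2.
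\]
So the lemma applies with $A=\max\{\gamma,2\theta\sigma_1'\}\norm u^2$. Now average over the $\xi_j$. Given $w_t$, the vector $\nabla_1\bar E$ has mean $\nabla_1E(w_t,\lambda)$ and variance at most $\sigma_{1,E}/t$, so
\[
\crms{u}^2\le\kappa^2(L_E^2+\sigma_{1,E}),\qquad \crms{u-v(w_t,\lambda)}^2\le\kappa^2\sigma_{1,E}/t.
\]
The first inequality gives $\crms{v_k-u}^2\le d_v/t$. With the second, it shows that we may take $\tau=(\sqrt{d_v}+\kappa\sqrt{\sigma_{1,E}})/\sqrt t$.

Since $t\ge1$, Theorem~\ref{th:mse} bounds the mean squared error by $K^2/t$, where
\[
K:=\sqrt{\sigma_{2,E}}+c_1\sqrt{d_w}+R\sqrt{\sigma_2'}+\Big(L_\Phi+\nu_2\sqrt{d_w}+\sqrt{\sigma_2'}\Big)\Big(\sqrt{d_v}+\kappa\sqrt{\sigma_{1,E}}\Big).
\]
It remains to compare constants. Once multiplied out, $K$ has nine terms. Their squares are the nine monomials of $c_b+c_v$, which carry the coefficients $1$, $6$, $14$ (twice) and $8$ (five times). By the Cauchy--Schwarz inequality, $K^2\le(1+\frac16+\frac2{14}+\frac58)(c_b+c_v)\le2(c_b+c_v)$.
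\end{proof}

\section{Convergence of BSGM}\label{se:bsgm}

We bound the effect of a gradient error on one UL step, and then sum over the steps.

\subsection{One Projected Inexact Gradient Step}

\begin{lemma}[\textbf{Descent}]\label{lm:descent}
Let $0<\alpha\le1/L_f$, $\lambda\in\Lambda$, $e\in\R^m$ and $\lambda^+=P_\Lambda(\lambda-\alpha(\nabla f(\lambda)+e))$. Then
\[
f(\lambda^+)\le f(\lambda)-\frac\alpha2\norm{G_\alpha(\lambda)}^2+\frac\alpha2\norm e^2.
\]
\end{lemma}

\begin{proof}
Let $Q(x)=\nabla f(\lambda)^\top(x-\lambda)+\frac1{2\alpha}\norm{x-\lambda}^2$. As $\nabla f$ is $L_f$-Lipschitz, $f(\lambda^+)\le f(\lambda)+Q(\lambda^+)$. On $\Lambda$, the function $Q(x)+e^\top x$ is minimized at $\lambda^+$, and $Q$ is minimized at $p=\lambda-\alpha G_\alpha(\lambda)$. Both functions are $\alpha^{-1}$-strongly convex, so
\begin{align*}
Q(\lambda^+)&\le Q(p)+e^\top(p-\lambda^+)-\frac1{2\alpha}\norm{p-\lambda^+}^2\le Q(p)+\frac\alpha2\norm e^2,\\
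Q(p)&\le Q(\lambda)-\frac1{2\alpha}\norm{\lambda-p}^2=-\frac\alpha2\norm{G_\alpha(\lambda)}^2.\qedhere
\end{align*}
\end{proof}

Let $\Delta_f:=f(\lambda_0)-\inf_\Lambda f$, which we take to be finite, and $e_s:=\hat\nabla f(\lambda_s)-\nabla f(\lambda_s)$. Summing Lemma~\ref{lm:descent} along any run of BSGM gives
\begin{equation}\label{eq:telescope}
\frac1S\sum_{s=0}^{S-1}\norm{G_\alpha(\lambda_s)}^2\le\frac1{S\alpha}\Big[2\Delta_f+\alpha\sum_{s=0}^{S-1}\norm{e_s}^2\Big].
\end{equation}

\subsection{Bilevel Rates and Sample Complexity}

We can now prove the main theorem of \citet[Theorem~16]{gps23}. The original statement has $8$ and $10$ where the bounds below have $2$ and $2$.

\begin{theorem}[\textbf{Stochastic BSGM}]\label{th:main}
Under Assumptions~\ref{ass:A}--\ref{ass:C}, run BSGM for $S\ge1$ steps with $0<\alpha\le1/L_f$ and the step sizes \eqref{eq:steps}. Let $c_3>0$.
\begin{enumerate}[label={\rm(\roman*)}]
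\item If $t_s=J_s=\lceil c_3(s+1)\rceil$, then
\[
\frac1S\sum_{s=0}^{S-1}\EE\norm{G_\alpha(\lambda_s)}^2\le\frac1{S\alpha}\Big[2\Delta_f+\frac2{L_f}\,\frac{c_b+c_v}{c_3}\,(\log S+1)\Big],
\]
and $\tilde O(\epsilon^{-2})$ samples suffice for one of the iterates to be $\epsilon$-stationary.
\item If $t_s=J_s=\lceil c_3S\rceil$, then
\[
\frac1S\sum_{s=0}^{S-1}\EE\norm{G_\alpha(\lambda_s)}^2\le\frac1{S\alpha}\Big[2\Delta_f+\frac2{L_f}\,\frac{c_b+c_v}{c_3}\Big],
\]
and $O(\epsilon^{-2})$ samples suffice for one of the iterates to be $\epsilon$-stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
The samples drawn at step $s$ are independent of $\lambda_s$. Corollary~\ref{cor:rate}, applied conditionally on $\lambda_s$, therefore gives $\EE\norm{e_s}^2\le2(c_b+c_v)/t_s$. The sum $\sum_{s<S}1/t_s$ is at most $(\log S+1)/c_3$ in case (i) and at most $1/c_3$ in case (ii). Both bounds follow by taking expectations in \eqref{eq:telescope} and using $\alpha\le1/L_f$.

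The average, and hence one of its terms, is at most $\epsilon$ for some $S=\tilde O(\epsilon^{-1})$ in case (i) and some $S=O(\epsilon^{-1})$ in case (ii). In both cases the number of samples is $4\sum_{s<S}t_s\le4(c_3+1)S^2$.
\end{proof}

The deterministic result \citep[Theorem~17]{gps23} follows in the same way. There the bracket below is $8\Delta_f+5C\pi^2/(3L_f)$, with the same $C$.

\begin{theorem}[\textbf{Deterministic BSGM}]\label{th:det}
Let Assumptions~\ref{ass:A}--\ref{ass:C} hold with $0<q<1$ and with all variance constants equal to zero. Run BSGM with $0<\alpha\le1/L_f$, $\eta_i=1$, $J_s=1$ and $t_s=\lceil c_3\log(s+1)\rceil$, where $c_3\ge1/\log(1/q)$. Then
\[
\frac1S\sum_{s=0}^{S-1}\norm{G_\alpha(\lambda_s)}^2\le\frac1{S\alpha}\Big[2\Delta_f+\frac{C\pi^2}{6L_f}\Big],\qquad C:=3\big(c_1^2B^2+L_\Phi^2R^2+\nu_2^2B^2R^2\big),
\]
and $O(\epsilon^{-1}\log\epsilon^{-1})$ evaluations suffice for one of the iterates to be $\epsilon$-stationary.
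\end{theorem}

\begin{proof}
Both solvers now iterate exact $q$-contractions, so Theorem~\ref{th:mse} applies with $\rho=q^{t_s}B$ and $\tau=q^{t_s}R$. Since $q^{t_s}\le1/(s+1)$,
\[
\norm{e_s}^2\le q^{2t_s}(c_1B+L_\Phi R+\nu_2BR)^2\le\frac{C}{(s+1)^2}.
\]
The bound follows from \eqref{eq:telescope} and $\sum_{n\ge1}n^{-2}=\pi^2/6$. Thus $S=O(\epsilon^{-1})$ steps suffice, at a cost of $\sum_{s<S}(2t_s+2)=O(S\log S)$ evaluations.
\end{proof}

\section{Conclusions}

We have reproved the complexity theorems of \citet{gps23} from elementary facts, under the same hypotheses and with smaller constants. The regularity of the bilevel problem comes from the single identity \eqref{eq:identity}. The rest consists of a triangle inequality, the usual induction for a stochastic contraction, and one descent inequality. Theorem~\ref{th:mse} uses the inner solvers only through $\rho$ and $\tau$, so the same argument applies to other solvers with mean square guarantees that are uniform in $\lambda$.

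\end{document}
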